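# Column Pivoting Is Rank-Revealing for Random Singular Vectors, up to Rank n/polylog(nκ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QR factorisation with column pivoting can misjudge a singular value by an exponential factor, yet it hardly ever does. We prove a theorem to this effect for matrices with prescribed singular values and uniformly random right singular vectors. Let the matrix have $n$ columns, let $\kappa=\sigma_1/\sigma_k$, and suppose that $k\le n/\mathrm{polylog}(n\kappa)$. For large $n$, in exact arithmetic and with probability at least $1-n^{-10}$, column pivoting reveals both $\sigma_k$ and $\sigma_{k+1}$ within a factor $\sqrt{kn}\,\exp(O((\log\log n\kappa)^2))$. Apart from the last factor, this is the guarantee of the hybrid algorithms of Chandrasekaran and Ipsen, and it is attained without revising any choice of column. No gap is required, and the trailing singular values are arbitrary.

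For the algorithm of Golub, Klema and Stewart the same result holds with $\kappa$ replaced by one. The unification principle gives corresponding results for the Type-II algorithms when $n-k$ is small.

## 1 Introduction

A rank-revealing QR (RRQR) factorisation orders the columns of a matrix so that its singular values can be estimated from the diagonal blocks of the triangular factor. The ordering used in practice is the greedy one of Businger and Golub [2]. Golub, Klema and Stewart [3] apply the same rule to singular vectors, a procedure known in model reduction as Q-DEIM [4]. The worst-case bounds of both algorithms contain a factor $2^k$, and Kahan's matrix [5] shows that column pivoting can indeed fail exponentially.

Hong and Pan [6] proved that a factor of order $\sqrt{k(n-k)}$ is always attainable. Chandrasekaran and Ipsen [1] attained it with hybrid algorithms, which may discard columns chosen earlier. Gu and Eisenstat [7] obtained such bounds with a polynomial operation count.

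In Section 7 of [1], Chandrasekaran and Ipsen ask why the greedy algorithms succeed nevertheless. They relate the question informally to pivot growth in Gaussian elimination, and point out that pivoting makes a probabilistic analysis much harder.

Pivot growth is now well understood for Gaussian matrices. Sankar [8] proved a quasi-polynomial bound, Huang and Tikhomirov [9] a polynomial one, and Urschel [10] the bound $n^{1/2+o(1)}$. Spielman and Yu [11] bounded the tail from below. The proofs in [9, 10] use two facts: the entries are independent, and the first $t$ steps do not inspect the later columns.

For QR, the probabilistic analyses in [12, 13] concern the factorisation without pivoting. They treat one fixed set of columns, and their tail bounds are far too weak for a union over all sets. Gilles [14] bounds the pivots by geometric means of singular values, which does not detect a gap. Damle [15] proves strong bounds for matrices with orthonormal rows, but for a different pivoting rule.

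In this paper we analyse column pivoting on the customary test matrices (see, for example, [16]): the singular values are given and the singular vectors are random. Neither of the two facts above is available. The columns are dependent, and the first pivot already depends on every entry. We show that, in the range of ranks stated in the abstract, the greedy algorithm nearly matches the guarantees of the hybrid algorithms. We know of no earlier polynomial bound in this generality.

## 2 The Problem

Let $M=U\Sigma V^T$ be a real $m\times n$ matrix, $m\ge n$, with given singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$. The matrix $V$ is Haar distributed on the orthogonal group, and $U$ plays no role. Write

$$M\Pi=Q\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},\qquad R_{11}\text{ of order }k.$$

In the terminology of [1], Problem-I asks that $\sigma_{\min}(R_{11})$ be close to $\sigma_k$, and Problem-II that $\|R_{22}\|$ be close to $\sigma_{k+1}$. Algorithm **Golub-I** selects, at each step, the column farthest from the span of those already selected. We assume exact arithmetic.

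**Theorem 1.** *There are absolute constants $\beta,C,n_0$ with the following property. Let $n\ge n_0$ and $\sigma_k>0$, and put*

$$\kappa=\sigma_1/\sigma_k,\qquad L=\log^2(n\kappa),\qquad \Theta=\exp(C\log^2L).$$

*If $1\le k\le n/L^\beta$, then with probability at least $1-n^{-10}$ Golub-I gives*

$$\sigma_{\min}(R_{11})\ge\frac{\sigma_k}{\Theta\sqrt{kn}},\qquad \|R_{22}\|_F\le\Theta\sqrt{kn}\;\sigma_{k+1}.$$

We have $\Theta=n^{o(1)}$ whenever $\log\log(n\kappa)=o(\sqrt{\log n})$, in particular when $\kappa$ is polynomial in $n$. By conditioning on $\Sigma$, the theorem applies to any distribution that is invariant under orthogonal transformations from the right.

## 3 Overview of the Proof

The danger is that the greedy rule persistently favours columns with large coefficients on the earlier ones, as happens in Kahan's matrix. We show that long runs of pivots favour no direction at all. Sections 4–6 reduce this to a question about Gaussian measure, and Section 7 answers that question. Sections 8 and 9 deduce Theorem 1.

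### Conventions

Put $\delta=L^{-\beta}$, so that $1/n\le k/n\le\delta$. The letters $c,C$ denote positive constants independent of $\beta$. The letter $\varepsilon$ denotes any quantity bounded by $L^C\delta^c$. Since $\beta$ is chosen last, $\varepsilon$ is smaller than every explicit power of $1/L$ below.

A quantity is *negligible*, written "negl", if it is at most $e^{-cL}$. Polynomially many negligible events have a negligible union. We ignore the rounding of large numbers to integers.

### Residuals

Let $x_1,\dots,x_n$ be the columns of $\sqrt n\,V^T$. Let $p_1,p_2,\dots$ be those selected by Golub-I, which we call pivots. The first $s$ pivots and their indices generate a σ-field $\mathcal F_s$. Their orthogonal complement is $\mathcal H_s$, with orthogonal projector $Q_s$. All spheres have radius $\sqrt n$. We write $\mu_s$ for the uniform probability measure on the sphere of $\mathcal H_s$, and $\gamma$ for the standard Gaussian measure on $\mathbb R^n$.

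For a positive semidefinite matrix $S$, define its residual $S_s$ by

$$g^TS_sg=\min\{(g-y)^TS(g-y):y\in\mathrm{span}(p_1,\dots,p_s)\}.$$

It increases with $S$ and decreases with $s$. For a block of pivots $\Gamma=(p_{t+1},\dots,p_{t'})$,

$$S_{t'}=S_t-S_t\Gamma(\Gamma^TS_t\Gamma)^+\Gamma^TS_t.\tag{1}$$

Let $A_s$ be the residual of $\Sigma^2$. Then $p_{s+1}$ maximises $x_j^TA_sx_j$, and $\|R_{22}\|_F^2=\operatorname{tr}A_k$. By interlacing, the $i$th eigenvalue of $A_s$ lies between $\sigma_{i+s}^2$ and $\sigma_i^2$.

### Scores

Let $k_*$ be the first $s<k$ with $\operatorname{tr}A_s>2kL\|A_s\|$, and let $k_*=k$ if there is none. Sections 6–8 concern only the first $k_*$ pivots. For $s<k_*$ put

$$H_s=\frac1{v_s}\Big(A_s-\frac{\operatorname{tr}A_s}{n-s}Q_s\Big),$$

where $v_s>0$ makes $\|H_s\|_F=1$. Since $v_s\ge\|A_s\|/2$, this is a *score matrix*: it is symmetric, has trace zero and unit Frobenius norm, and satisfies $H_s\succeq-L^{-3}I$. Define

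$$\theta_s=p_{s+1}^TH_sp_{s+1},\qquad f_s(g)=g^TH_sg-\theta_s,\qquad f_J=\max_{s\in J}f_s,$$

$$K_t=\{f_{[0,t)}\le0\},\qquad \mathcal R([t,t'))=K_t\setminus K_{t'}.$$

Ties have probability zero. Given $\mathcal F_t$, the remaining columns form a Haar basis of $\mathcal H_t$, scaled by $\sqrt n$ and conditioned to lie in $K_t$. The analogous description for Gaussian elimination underlies [8–10].

## 4 Gaussian Estimates

We constantly use the Hanson–Wright inequality for a symmetric matrix $S$,

$$\gamma\big(|g^TSg-\operatorname{tr}S|>\sqrt y\,\|S\|_F+y\|S\|\big)\le2e^{-cy}.\tag{2}$$

Thus the deviation is at most $L\|S\|_F$ outside a negligible set. The inequality also holds on the sphere of a subspace of dimension $N\ge n/2$ that contains the range of $S$, with centre $(n/N)\operatorname{tr}S$.

A centred Gaussian quadratic form $X$ satisfies $\mathbb EX^4\le15(\mathbb EX^2)^2$. Hence

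$$\mathbb P\big(X\ge c(\mathbb EX^2)^{1/2}\big)\ge c.\tag{3}$$

The first lemma says that near ties are rare. Pushing a boundary layer outwards is the idea behind Nazarov's bound for polytopes [17].

**Lemma 2.** *Let $f=\max_s(g^TH_sg-\theta_s)$, for at most $n$ score matrices and thresholds $\theta_s\ge3/L$. For $0<\eta\le L^{-7}$,*

$$\gamma(|f|\le\eta)\le\eta L^6\,\gamma(f>\eta)+\mathrm{negl}.$$

*Proof.* We first show that, outside a negligible set, $g^THg\ge2/L$ implies $\|Hg\|^2\ge L^{-4}/2$. Diagonalise the score matrix $H$, so that $g^THg=\sum\rho_i(g_i^2-1)$. Call $\rho_i$ small if $|\rho_i|\le L^{-3}$. The other eigenvalues are positive.

If the small eigenvalues have sum of squares at least $L^{-4}$, then (2) gives $\sum_{\rm small}\rho_i^2g_i^2\ge L^{-4}/2$. Otherwise they contribute at most $1/L$ to $g^THg$. In that case the other eigenvalues satisfy $\sum\rho_ig_i^2\ge1/L$, and so $\|Hg\|^2\ge L^{-4}$.

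Now put $\zeta=4\eta L^4$ and map $g$ to $g+\zeta H_sg$, where $s$ is the first index that attains $f(g)$. This map selects a subgradient of the strictly convex function $(\|g\|^2+\zeta f)/2$, so it is injective. It is piecewise linear with determinant at least $e^{-\zeta^2}$.

Outside a negligible set, the map reduces the Gaussian density by a factor of at most $e^{2\zeta L}$. It raises $f$ by at least $\zeta\|H_sg\|^2$, which is at least $2\eta$ when $f>-\eta$. Therefore $\gamma(f>\eta)\ge(1-12\eta L^5)\gamma(f>-\eta)-\mathrm{negl}$. ∎

Call a set of vectors *good* for $H$ if $\|Hx\|^2\le L$ and $|x^THx'|\le L$ for all its members $x,x'$, including $x=x'$.

**Lemma 3.** *Let $Q$ project onto the complement of at most $k$ orthogonal vectors of length $\sqrt n$, and put $x=\sqrt n\,Qg/\|Qg\|$. The following hold outside a negligible set of $g$.*

*(a) If the vectors are good for a score matrix $H$, then $|x^THx-g^THg|\le\varepsilon$.*

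*(b) If $\|Z\|_F\le1$ and $\|Z(I-Q)\|_F\le\varepsilon$, then $\|Zx-Zg\|\le\varepsilon$.*

*Proof.* Outside a negligible set, $n/\|Qg\|^2=1\pm\varepsilon$. The matrix $H-QHQ$ has trace at most $\delta L$ in magnitude, and Frobenius norm at most $2\sqrt{\delta L}$. Both claims follow from (2). ∎

## 5 Orthogonal Columns Are Almost Independent

We use two published results. In both, $\mu$ is the uniform probability measure on the sphere of an $N$-dimensional space.

**Klartag and Regev [18, Theorem 5.1].** If $X$ is measurable and $\mu'$ is the uniform measure on the section of the sphere by a random hyperplane through the origin, then

$$\mathbb P\big(|\mu'(X)/\mu(X)-1|\ge y\big)\le C\exp\big(-cNy/\log(2/\mu(X))\big),\qquad0<y<1.\tag{4}$$

**Barthe, Cordero-Erausquin, Ledoux and Maurey [19].** For a Haar basis $x_1,\dots,x_N$ and a function $\phi\ge0$,

$$\mathbb E\prod_j\phi(x_j)\le\Big(\int\phi^2\,d\mu\Big)^{N/2}.\tag{5}$$

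Let $N\ge n-k$ and $q=\delta^{1/2}n$. Note that $q\ge k\delta^{-1/2}$. For a set $T$ of indices, let $\mu_T$ be uniform on the sphere of the span of the $x_j$ with $j\notin T$.

**Lemma 4.** *Fix a set $X$. With probability at least $1-e^{-q}$, all $T$ with $|T|\le q$ satisfy*

$$|\mu_T(X)-\mu(X)|\le\delta^{1/4}\mu(X)+2e^{-L}.$$

*Proof.* By enlarging $X$, it suffices to prove the relative bound when $\mu(X)\ge e^{-L}$. Fix $T$ and remove its vectors one at a time, stopping if the measure of $X$ halves. Let $y_i$ be the magnitude of the $i$th relative change, truncated at one. By (4), the conditional expectation of $\exp(cny_i/L)$ is at most $C$. Hence

$$\mathbb P\Big(\sum y_i\ge\delta^{1/4}/2\Big)\le C^q\exp(-c\delta^{1/4}n/L).$$

Sum over the at most $n^q$ sets $T$. ∎

The next lemma takes the place of independence. Conditioning all the other columns to lie in $K$ hardly affects the first one, even on very rare events.

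**Lemma 5.** *Let $f=\max_s f_s$, where $f_s(x)=x^TH_sx-\theta_s$ for at most $n$ fixed score matrices and thresholds, and let $K=\{f\le0\}$. Let $x_1,\dots,x_N$ be a Haar basis of the complement of at most $k$ orthogonal vectors of length $\sqrt n$ that are good for every $H_s$. Let $\mathcal G$ be the event that this basis is good for every $H_s$. Suppose that*

$$\pi:=\mathbb P(x_1,\dots,x_N\in K)\ge e^{-2kL}.$$

*Then, for every set $X$,*

$$\mathbb P(x_1\in X;\ x_2,\dots,x_N\in K;\ \mathcal G)\le(1+\varepsilon)\mu(X)\,\pi+\mathrm{negl}\cdot\pi,\tag{6}$$

$$\mathbb P(x_1\in X;\ x_2,\dots,x_N\in K)\ge(1-\varepsilon)\mu(X)\,\mathbb P(x_1,\dots,x_N\in K;\ \mathcal G)-\mathrm{negl}\cdot\pi.\tag{7}$$

*Proof.* We freeze the columns near the boundary of $K$ and resample $x_1$ by a reflection.

*Few columns are near the boundary.* By (5), $\pi\le\mu(K)^{N/2}$, so $\mu(K^c)\le5\delta L$. Lemma 3 and (3) then give $\theta_s\ge3/L$, and Lemmas 2 and 3 give $\mu(f>-2L^{-8})\le C\delta L$. Apply (5) with $\phi=e$ on this set and $\phi=1$ elsewhere. It shows that at most $q$ columns lie in the set, except with probability $e^{-q/2}$.

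Call a basis *regular* if it has this property, satisfies $\mathcal G$, and satisfies the conclusion of Lemma 4 for $X$ and for $K^c$. Apart from $\mathcal G$, these conditions fail with probability at most $e^{-L}\pi$.

*Freezing.* Put

$$\Phi_s(x)=\exp\big(L^{10}(f_s(x)+L^{-8})\big),\qquad\Phi=\sum_s\Phi_s.$$

Place each $j\ge2$ in a set $T$ independently with probability $1-e^{-\Phi(x_j)}$, and call the other $j\ge2$ free. For a regular basis, outside a negligible event, $|T|\le q$ and every free column has $\Phi(x_j)\le L$. The free columns then satisfy

$$f(x_j)\le-L^{-8}/2,\qquad\sum\Phi(x_j)\le2qL,\qquad\sum\Phi(x_j)^2\le2qL^2.\tag{8}$$

*Reflecting.* Draw $y=n^{-1/2}\sum_{j\notin T}\xi_jx_j$ from $\mu_T$, so that $\xi$ is uniform on a sphere. Apply the Householder reflection that exchanges $x_1$ and $y$. For each $T$, this is a measure-preserving involution on pairs (basis, $y$). It fixes the columns in $T$ and sends a free column to

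$$x_j'=x_j-\frac{\rho\,\xi_j}{\sqrt n}(y-x_1),\qquad\rho=(1-\xi_1/\sqrt n)^{-1}.$$

Hence $f_s(x_j)$ changes by

$$\Delta_{js}=-\frac{2\rho\,\xi_j}{\sqrt n}\,x_j^TH_s(y-x_1)+\frac{\rho^2\xi_j^2}{n}(y-x_1)^TH_s(y-x_1).$$

By $\mathcal G$ and (2), outside a negligible set of $y$, the first term is at most $CL^2/\sqrt n$ in magnitude and the second at most $CL^2/n$. So the free columns stay in $K$.

Put $z_j=\sum_s\Phi_s(x_j)H_sx_j$. Expanding the exponentials and using (8), we get

$$\sum_{j\ \rm free}\big(\Phi(x_j')-\Phi(x_j)\big)=2\rho L^{10}\Big(\sum_j\xi_j\frac{z_j^Tx_1}{\sqrt n}-\sum_{i,j}\xi_i\xi_j\frac{z_j^Tx_i}{n}\Big)\pm\varepsilon.$$

Here $|z_j^Tx_i|\le L\Phi(x_j)$. By (8), the coefficient vector of the linear form has norm at most $CL^2\sqrt{q/n}$. The trace and the Frobenius norm of the quadratic form obey the same bound. So the whole expression is at most $\varepsilon$ outside a negligible set of $y$. Consequently, the probability of choosing $T$ from the reflected basis is at least $1-\varepsilon$ times that of choosing it from the original one.

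*Counting.* Consider triples (basis, $T$, $y$) with $x_2,\dots,x_N\in K$, with a regular basis, and with $T$ and $y$ outside the exceptional sets above. We have shown that the reflection shrinks the probability of any set of such triples by a factor of at worst $1-\varepsilon$.

For (6), take the triples with $x_1\in X$ and $y\in K$, and note that $\mu_T(K)\ge1-\varepsilon$. Their images have all columns in $K$, $|T|\le q$ and $y\in X$. By Lemma 4 the images have probability at most $((1+\varepsilon)\mu(X)+\mathrm{negl})\pi$.

For (7), take the triples with $x_1\in K$ and $y\in X$, and use $\mu_T(X)\ge(1-\varepsilon)\mu(X)-\mathrm{negl}$. Their images have $x_1\in X$ and all other columns in $K$. ∎

## 6 The Law of the Pivots

**Lemma 6.** *Outside a negligible event, the following hold for all $s<k_*$.*

*(a) The $n$ columns are good for $H_s$.*

*(b) For every $\mathcal F_s$-measurable set $X$,*

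$$\mathbb P(p_{s+1}\in X\mid\mathcal F_s)=(1\pm\varepsilon)\,n\,\mathbb E\big[\mu_s(X\cap K_s\setminus K_{s+1})\mid\mathcal F_s\big]\pm\mathrm{negl}.$$

*(c) $\mu_s(K_s\setminus K_{s+1})\le L/n$.*

*Proof.* Let $\pi_s$ be the probability that a Haar basis of $\mathcal H_s$ lies in $K_s$. Summing over the possible pivot indices gives $\mathbb P(\pi_s<e^{-kL})\le n^ke^{-kL}$, which is negligible. The same holds if one further column is exposed.

(a) Consider the event that $s$ is the first index at which (a) fails. Given $\mathcal F_s$, apply (6) with $K=K_s$ and with the negligible set $X$ on which $|x^TH_sx|>L$ or $\|H_sx\|^2>L$. Next expose a column $x_i$ outside this set, and apply (6) with $X=\{x:|x_i^TH_sx|>L\}$. Both applications need goodness only for $H_0,\dots,H_{s-1}$. So the event is negligible, uniformly in $s$, and we sum over $s$.

(b), (c) Let $K(u)$ be obtained from $K_s$ by removing the part of $\mu_s$-measure $u$ on which $x^TH_sx$ is largest. Let $z(u)$ be the conditional probability that all remaining columns lie in $K(u)$. Equivalently, it is the probability that $\mu_s(K_s\setminus K_{s+1})\ge u$.

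Cut $[0,L/n]$ into intervals $[u,u']$ of length $e^{-c'L}$, where $c'$ is a sufficiently small constant. A column in $K(u)\setminus K(u')$ is the next pivot if the others lie in $K(u')$, and only if they lie in $K(u)$. Apply (7) and (6) to these two events and sum over the intervals.

In this sum, the intervals with $z<e^{-kL}$ contribute negligibly. By (a) and Markov's inequality, we may assume that $\mathcal G$ fails with negligible conditional probability. Since $z$ is monotone, we obtain, for $X\subset K_s\setminus K(L/n)$,

$$\mathbb P(p_{s+1}\in X\mid\mathcal F_s)=(1\pm\varepsilon)\,n\int_Xz(u(x))\,d\mu_s\pm\mathrm{negl},$$

where $u(x)$ is the level at which $x$ is removed.

In particular, $z(u)\ge\frac n2\int_u^{L/n}z-\mathrm{negl}$. So this integral decays like $e^{-nu/2}$, up to a negligible term. It is negligible at $u=L/(2n)$, and therefore $z(L/n)$ is negligible. This proves (c) and extends the displayed formula to all $X\subset K_s$, which is (b). ∎

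By (b), the event that a pivot falls where its conditional density with respect to $\mu_s$ exceeds $4n$ is negligible. We discard it. Given $\mathcal F_t$, a block $\Gamma$ of the next $B$ pivots then has density at most $(4n)^B$ with respect to a Haar frame in $\mathcal H_t$.

Let $S=Q_tSQ_t\succeq0$ and $Z=ZQ_t$ be $\mathcal F_t$-measurable. Apply (2), for the first bound with $y=cBL$ on a $\frac14$-net of unit vectors in $\mathbb R^B$. Outside a negligible event,

$$\Big\|\Gamma^TS\Gamma-\frac{n\operatorname{tr}S}{n-t}I\Big\|\le\sqrt{BL}\,\|S\|_F+BL\|S\|,\qquad\|Zp_i\|^2\le L\|Z\|_F^2\quad(i>t).\tag{9}$$

**Lemma 7.** *Let $J=[t,t')$ have length $B$. Outside a negligible event, if $t'\le k_*$, then $\mu_{t'}(\mathcal R(J))\le2LB/n$. If also $B\ge L^{20}$, then*

$$\#\{t<i\le t':p_i\in X\}=n\,\mu_{t'}(X\cap\mathcal R(J))\pm B/L^5$$

*for all $X$ in a given $\mathcal F_t$-measurable family of at most $\exp(B/L^{15})$ sets.*

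*Proof.* For $s\in J$, apply Lemma 4 in $\mathcal H_s$ to the sets $X\cap K_s\setminus K(u)$, where $u$ runs over the multiples of $e^{-L}$. Its failure probability $e^{-q}$ absorbs both the number of sets and the density factor $(4n)^k$. By monotonicity in $u$,

$$\mu_{t'}(X\cap K_s\setminus K_{s+1})=(1\pm\varepsilon)\,\mu_s(X\cap K_s\setminus K_{s+1})\pm Ce^{-L}.$$

With $X=\mathbb R^n$, Lemma 6(c) gives the first claim.

By Lemma 6(b), the variables

$$\mathbf 1_X(p_{s+1})-\min\{L,\ n\mu_s(X\cap K_s\setminus K_{s+1})\}$$

have conditional means of magnitude at most $\varepsilon$. By Azuma's inequality their sum exceeds $B/(2L^5)$ in magnitude with probability at most $2\exp(-cB/L^{12})$. A union bound gives the second claim. ∎

Take $J=[0,k_*)$. Lemma 3, (3) and Lemma 2 give

$$\theta_s\ge3/L\quad(s<k_*),\qquad\gamma(f_{[0,k_*)}>-L^{-7})\le\varepsilon.\tag{10}$$

We use (9) and Lemma 7 for only polynomially many choices, and assume from now on that all of them hold. In computations with $\gamma$ the pivots are fixed, and $g$ is an auxiliary Gaussian vector.

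## 7 The Pivots Are Isotropic

Put $a=110$ and $\Lambda=L^{100a}$. Fix a level $\lambda>0$ and an integer $h\le3\Lambda k$, and define

$$\ell_s=h-s,\qquad D_s^\tau=A_s(A_s+\tau I)^{-1},\qquad d_s=\operatorname{tr}D_s^\lambda.$$

Since $g^TD_s^\tau g=\min_y(\|g-y\|^2+y^TA_sy/\tau)$, the matrix $D_s^\tau$ is the residual of $D_0^\tau$. By (1), $0\le d_s-d_{s+1}\le1$.

We call $(\lambda,h)$ *admissible up to* $t_*$ if $t_*\le k_*$, $\ell_{t_*}\ge\Lambda$, and

$$d_s\le\ell_s,\qquad\operatorname{tr}A_s\ge\Lambda\lambda\ell_s\qquad(s<t_*).\tag{11}$$

Assume this throughout the section. Starting from $0$, divide time into *windows*, where the window that starts at $t$ has length $\ell_t/L^4$. Let $P_s$ project onto the eigenvectors of $A_s$ with eigenvalues above $\lambda\sqrt\Lambda$.

**Proposition 8.** *Outside a negligible event:*

*(a) $\|H_sP_t\|_F\le L^{-10}$ whenever $s<t\le t_*$ and $\ell_s\ge L^a\ell_t$.*

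*(b) If a window $[t,t')\subset[0,t_*)$ has length $B$ and pivots $\Gamma$, then*

$$\|Z\Gamma\|_F^2=(1\pm1/L)\,B\,\|Z\|_F^2$$

*for each of polynomially many given $\mathcal F_t$-measurable matrices $Z=ZQ_t$.*

We begin with two consequences of (11). The Cauchy–Schwarz inequality gives $(\operatorname{tr}A_s)^2\le d_s(\|A_s\|_F^2+\lambda\operatorname{tr}A_s)$. Since $\ell_s/n\le\varepsilon$, it follows that

$$v_s\ge\frac{\operatorname{tr}A_s}{2\sqrt{\ell_s}},\qquad\|H_s-A_s/v_s\|_F\le\varepsilon.\tag{12}$$

For $t\le s$ and $P'=I-P_t$ we have

$$\|A_sP'\|_F^2\le\|A_s\|_F\|P'A_tP'\|_F\le\|A_s\|_F\,\lambda\sqrt{2\Lambda\ell_t}.$$

With (11) and (12), this gives

$$\|H_s(I-P_t)\|_F\le L^{-10}\qquad\text{if }t\le s<t_*\text{ and }\ell_t\le4L^a\ell_s.\tag{13}$$

Thus current scores depend essentially on $P_tg$ alone, while by (a) old scores depend essentially on $(I-P_t)g$ alone. To make this precise, let $P$ be an orthogonal projector with $\|H_s(I-P)\|_F\le L^{-10}$. By (2), outside a negligible set,

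$$\big|f_s(g)-\mathbb E[f_s(g)\mid Pg]\big|\le L^{-8}.\tag{14}$$

We prove the proposition by induction over the windows. Assume (b) for all windows before the current one. Step 1 proves (a) up to the end of the current window. Steps 2 and 3 draw consequences for the same range of times, and Step 4 proves (b) for the current window.

### Step 1: Old scores are forgotten

Fix $s$ and put $y(t,\tau)=\operatorname{tr}(H_sD_t^\tau H_s)\le1$. For an earlier window $[t,t')$ with $t\ge s$, and for $\tau\ge\lambda$, put

$$\zeta=\frac{B}{4\ell_t},\qquad\tau'=(1+\zeta)\tau,\qquad D=D_t^{\tau'}.$$

By (9), $\Gamma^TD\Gamma\preceq2\ell_tI$. Hence (1), and (b) with $Z=H_sD$, give

$$y(t',\tau')\le\operatorname{tr}\big(H_s(D-\zeta D^2)H_s\big)\le\frac{y(t,\tau)}{1+\zeta}.$$

The last inequality holds because $D-\zeta D^2\preceq D(I+\zeta D)^{-1}=D_t^\tau/(1+\zeta)$.

Start with $\tau=\lambda$ at the first window boundary after $s$, and iterate. Since $y$ decreases with $t$, at every time $t$ up to the end of the current window we have $y(t,\tau)\le\lambda/\tau$ for some $\tau\ge\frac12\lambda(\ell_s/\ell_t)^{1/5}$. Moreover, $P_t\preceq(1+\tau/(\lambda\sqrt\Lambda))D_t^\tau$. Therefore

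$$\|H_sP_t\|_F^2\le2(\ell_t/\ell_s)^{1/5}+\Lambda^{-1/2},$$

which gives (a).

### Step 2: Old constraints can be dropped

Let $J=[t,t')$ be any interval in the present range with $\ell_t\le2\ell_{t'}$. Put $t^-=\max(0,t-L^a\ell_t)$ and $t^{--}=(t^-)^-$. We claim that

$$\gamma(f_{[t^-,t')}>-L^{-7})\le L^{3a}\ell_t/n,\tag{15}$$

$$\gamma(f_{[0,t^-)}>-L^{-8},\ f_J>-L^{-8})\le\varepsilon\,\ell_t/n.\tag{16}$$

For (15), take $P=P_{t^-}$. Replace the scores in $[t^-,t')$ by their conditional expectations given $Pg$. Replace those in $[0,t^{--})$ by their conditional expectations given $(I-P)g$. By (13) and (a), the error bound (14) applies to both groups, and the two groups are now independent.

By (10), the older group stays below $-2L^{-8}$ with probability at least $1/2$. If the newer group also exceeds $2L^{-8}$, then the vector $x$ of Lemma 3, taken in $\mathcal H_{t'}$, lies in $\mathcal R([t^{--},t'))$, apart from a negligible set. So Lemma 7 gives

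$$\gamma(f_{[t^-,t')}>3L^{-8})\le CL(t'-t^{--})/n\le CL^{2a+1}\ell_t/n.$$

Lemma 2 now yields (15).

For (16), use the same decoupling with $P=P_t$. Up to a negligible term, the probability is at most $\gamma(f_{[0,t^-)}>-3L^{-8})\,\gamma(f_J>-3L^{-8})$. Apply (10) and (15).

Let $\partial_\eta$ be the set of $g$ whose membership in $\mathcal R(J)$ can be altered by changing each $f_s(g)$ by at most $\eta$. For $\eta<L^{-8}$, such a $g$ lies in the event of (16), or has $|f_{[t^-,t)}|\le\eta$, or has $|f_J|\le\eta$. By Lemma 2 and (15),

$$\gamma(\partial_\eta)\le(\eta L^{4a}+\varepsilon)\,\ell_t/n.\tag{17}$$

In particular, under the coupling of Lemma 3, the events $x\in\mathcal R(J)$ and $g\in\mathcal R(J)$ differ by a set of measure at most $\varepsilon\ell_t/n$. We may therefore use $\gamma$ in Lemma 7.

### Step 3: Most score matrices have small norm

Divide time also into *short windows*, where the one that starts at $t$ has length $B=\ell_t/L^{2a}$. Let $J=[t,t')$ be a short window with pivots $\Gamma$. We show that

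$$\|A_{t'}\|\le L^{19a}\operatorname{tr}A_t/\ell_t.\tag{18}$$

Let $E$ project onto $r=B/L^{16}$ leading eigenvectors of $A_t$ in $\mathcal H_t$. By (9), $\|E\Gamma\|^2\le4BL$. Let $u$ be a unit vector in the range of $E$, and put $\eta=L^{-7a}$ and $\vartheta=L^{-8a}$.

Outside a negligible set, a point of $\mathcal R(J)\setminus\partial_\eta$ stays in $\mathcal R(J)$ when it is moved along $u$ by at most $\eta/L$. The part of this set with $|u^Tg|<2\vartheta$ thus has at least $L$ disjoint translates in $\mathcal R(J)$, each with at least half its measure. By (17) and $\gamma(\mathcal R(J))\le2B/n$,

$$\gamma\big(\mathcal R(J)\cap\{|u^Tg|<2\vartheta\}\big)\le CB/(Ln).$$

Lemmas 3 and 7 show that at least $B/2$ pivots of the block satisfy $|u^Tp_i|\ge\vartheta$. This holds simultaneously on a $\vartheta/(8\sqrt L)$-net of vectors $u$, because such a net has at most $\exp(B/L^{15})$ points. Hence the $r$th singular value of $E\Gamma$ is at least $\vartheta\sqrt B/4$.

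Put $S=A_t(I-E)$. Then $\|S\|\le\operatorname{tr}A_t/r$, and (9) gives $\|\Gamma^TS\Gamma\|\le CL^{17}\operatorname{tr}A_t$. For a unit vector $x$ let $w=(E\Gamma)^+Ex$, so that $E(x-\Gamma w)=0$. Then

$$x^TA_{t'}x\le(x-\Gamma w)^TS(x-\Gamma w)\le2\|S\|+\frac{32\,\|\Gamma^TS\Gamma\|}{\vartheta^2B},$$

and (18) follows.

If $s$ lies in the next short window and $\operatorname{tr}A_s\ge\frac12\operatorname{tr}A_t$, then (12) and (18) give $\|H_s\|\le L^{-30a}$. Call a time with this last property *flat*. Before time $k$ the trace stays between $\sigma_k^2$ and $n\sigma_1^2$, so it halves at most $\log_2(n\kappa^2)$ times. Consequently, **the times that are not flat lie in at most $L$ short windows.** This is the only place where $\kappa$ is needed.

### Step 4: No direction is favoured

Let $J=[t,t')$ be the current window, with $B=\ell_t/L^4$. Let $\mathcal S$ be the set of $g$ that satisfy all flat constraints in $[t^-,t)$ and violate some flat constraint in $J$.

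Consider a point in the symmetric difference of $\mathcal S$ and $\mathcal R(J)$. Either it lies in the event of (16), or the first constraint it violates is a non-flat one in $[t^-,t')$. These non-flat times lie in at most $L$ intervals of length at most $3L^{-a}\ell_t$. By Lemma 7 and (17), the symmetric difference has measure at most $B/(L^5n)$.

Let $u$ be any unit vector and put $g^\circ=g-(u^Tg)u$. For flat $s$, outside a negligible set,

$$|f_s(g)-f_s(g^\circ)|\le3L\|H_s\|\le L^{-29a}.$$

By Lemma 2 and (15), $\mathcal S$ differs from $\{g:g^\circ\in\mathcal S\}$ by a set of measure at most $B/(L^5n)$. The latter set is independent of $u^Tg$. Moreover, $(u^Tg)^2\le L$ up to a negligible contribution, and $\gamma(\mathcal R(J))=(1\pm2L^{-5})B/n$. Hence

$$\int_{\mathcal R(J)}(u^Tg)^2\,d\gamma=(1\pm CL^{-4})B/n.$$

By linearity, the same holds for $\|Zg\|^2$ when $\|Z\|_F=1$.

For the given matrices $Z$, normalised in this way, (9) shows that $\|Zp_i\|^2\le L$ and that Lemma 3(b) applies in $\mathcal H_{t'}$. Apply Lemma 7 to the sets $\{\|Zx\|^2\ge j/L^2\}$, $0\le j\le L^3$, and sum over $j$. This gives $\|Z\Gamma\|_F^2=(1\pm CL^{-2})B$, which proves (b) and completes the induction. ∎

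## 8 Growth of the Inverse

Let $S$ now be the diagonal matrix with $S_{ii}=1$ for $i\le k$ and $S_{ii}=\sigma_i^2/(\sigma_i^2+\lambda)$ for $i>k$. Its residuals satisfy

$$D_s^\lambda\preceq S_s\preceq I,\qquad\operatorname{tr}S_s\ge k-s.$$

Define

$$X_t=(p_1,\dots,p_t),\quad Y_t=S^{1/2}X_t,\quad F_t=\operatorname{tr}(Y_t^TY_t)^{-1},\quad Z_t=Y_t^+S^{1/2}Q_t,$$

with $F_0=0$ and $Z_0=0$. Then $\|Z_t\|_F^2\le F_t$. Block inversion of the Gram matrix gives, for a block $\Gamma$ of $B$ pivots,

$$F_{t+B}\le F_t+\frac{B+\|Z_t\Gamma\|_F^2}{\lambda_{\min}(\Gamma^TS_t\Gamma)}.\tag{19}$$

Modulo the span of the pivots, $Z_t^T$ equals $-(I-S)X_t(Y_t^TY_t)^{-1}$. Since $(I-S)\Sigma^2(I-S)\preceq\lambda S$, we get $\operatorname{tr}(Z_tA_tZ_t^T)\le\lambda F_t$. Therefore

$$\|Z_tP_t\|_F^2\le\Lambda^{-1/2}F_t.\tag{20}$$

**Proposition 9.** *Fix $(\lambda,h)$. With probability at least $1-n^{-50}$ the following holds for all $t$. If $(\lambda,h)$ is admissible up to $t$, and $\ell_s\le2\operatorname{tr}S_s+\Lambda+1$ for $s<t$, then*

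$$1+F_t\le\Theta_0\,\frac{k}{k-t+1},\qquad\Theta_0=\exp(C\log^2L).$$

*Proof.* First consider a complete window $J$ that starts at a time $r$ with $\ell_r\ge4\Lambda$. Then $\operatorname{tr}S_r\ge\ell_r/3$, so (9) gives $\lambda_{\min}(\Gamma^TS_r\Gamma)\ge(1-1/L)\operatorname{tr}S_r$. By (19) and Proposition 8(b), the window multiplies $1+F$ by at most

$$1+\frac{(1+C/L)B}{\operatorname{tr}S_r}\le\exp\Big((1+C/L)\sum_{s\in J}\frac1{k-s}\Big).$$

The product of these factors is at most $Ck/(k-t+1)$. An incomplete window of this kind contributes at most a factor $2$, by (9).

There remain at most $4\Lambda$ steps, each with $\ell_s<4\Lambda$. We treat them singly. Define the $\mathcal F_s$-measurable number $\theta_s^*$ by

$$\gamma(g^TH_sg>\theta_s^*-L^{-7})=\Lambda^2/n.$$

By (15), $\theta_s\ge\theta_s^*$.

*The denominator in (19).* We have $\Lambda^2/n\le n^{-1/2}$. Separating the leading eigenvector of $H_s$, and applying (3) to the rest, gives $\theta_s\ge c\,\lambda_{\max}(H_s)\log n$. Thus $p=p_{s+1}$ satisfies $p^TA_sp\ge c\|A_s\|\log n$. Since (11) implies $\|A_s\|\ge\lambda$,

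$$p^TS_sp\ge\frac{p^TA_sp}{\|A_s\|+\lambda}\ge c\log n.$$

If $\operatorname{tr}S_s\ge C\log n$, then (2) and the density bound also give $p^TS_sp\ge\frac12\operatorname{tr}S_s$, except with probability $n^{-100}$. In either case,

$$p^TS_sp\ge c/w_s,\qquad w_s=1/\max(k-s,\log n).$$

*The numerator in (19).* Put $Z=Z_s/\sqrt{1+F_s}$. By (20), $\|ZP_sg\|\le1/2$ outside a negligible set. By (13) and (14), the score is within $L^{-8}$ of a function of $P_sg$, which is independent of $Z(I-P_s)g$. Lemma 3 therefore gives

$$\mu_s\big(x^TH_sx\ge\theta_s^*,\ \|Zx\|^2\ge y\big)\le C\,\frac{\Lambda^2}{n}\,e^{-cy}+\mathrm{negl}.$$

Let $\chi_s=\min(L,\|Zp_{s+1}\|^2)$ if $s<k_*$, (11) holds at $s$, $\Lambda\le\ell_s<4\Lambda$ and $\theta_s\ge\theta_s^*$. Let $\chi_s=0$ otherwise, and on the discarded events. The density bound gives $\mathbb E[e^{c\chi_s}\mid\mathcal F_s]\le\Lambda^3$ for a small constant $c$.

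Since $w_s\log n\le1$, Jensen's inequality shows that

$$\exp\Big(\log n\sum w_s(c\chi_s-3\log\Lambda)\Big)$$

is a supermartingale over these steps. Their weights satisfy $\sum w_s\le C\log\Lambda$. Hence $\sum w_s\chi_s\le C\log^2\Lambda$, except with probability $n^{-100}$. By (9) and (19), these steps multiply $1+F$ by at most $\exp(C\sum w_s(1+\chi_s))\le\exp(C\log^2L)$. ∎

## 9 Proof of Theorem 1

We apply Proposition 9 to at most $2n$ deterministic pairs $(\lambda,h)$, so the total failure probability is below $n^{-10}$.

### Problem-I

Take $\lambda=\sigma_k^2/\Lambda^3$. Then $\Sigma^2\succeq\lambda S$, so

$$\sigma_{\min}(R_{11})^2\ge\frac{\lambda}{n}\,\sigma_{\min}(Y_k)^2\ge\frac{\lambda}{nF_k}.\tag{21}$$

Suppose first that $d_0>kL$. By (2) and a net, a fixed block $\Gamma$ of $k$ columns satisfies $\Gamma^TD_0^\lambda\Gamma\succeq\frac12d_0I$, except with probability $2\cdot9^ke^{-cd_0}$. A union bound covers all blocks. Hence $\sigma_{\min}(Y_k)\ge1$, and (21) gives the result.

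Now suppose that $d_0\le kL$. For $s<k$ we have $\operatorname{tr}A_s\le(\|A_s\|+\lambda)d_s\le2kL\|A_s\|$, so $k_*=k$. Let $t\le k$ be the first time with $d_t\ge L^2(k-t)$, and put $h=t+\lceil d_t\rceil+\Lambda$. For $s<t$,

$$d_s\le\ell_s\le(k-s)+d_s+\Lambda+1\le2\Lambda(k-s),\qquad\operatorname{tr}A_s\ge(k-s)\sigma_k^2\ge\Lambda\lambda\ell_s.$$

So Proposition 9 applies, and $1+F_t\le\Theta_0k$.

At each of the remaining $k-t$ steps, $\operatorname{tr}S_s\ge d_s\ge L^2(k-t)/2$. By (9) and (19), such a step multiplies $1+F$ by at most $1+C/(L(k-t))$. Hence $F_k\le2\Theta_0k$, and (21) gives the first bound of the theorem.

### Problem-II

If $\sigma_{k+1}=0$, then $R_{22}=0$. Otherwise put $\tau=n\sigma_{k+1}^2$ and suppose, for a contradiction, that

$$\operatorname{tr}A_k\ge\Lambda^4\Theta_0k\tau.\tag{22}$$

Since $\operatorname{tr}A_s\le k\|A_s\|+\tau$, this implies $k_*=k$.

Let $G_t$ consist of the first $k$ rows of $X_t$, and put $F_t^\circ=\operatorname{tr}(G_t^TG_t)^{-1}$. Let $E_t$ project onto the sum of the range of $G_t$ and the last $n-k$ coordinate directions. Modulo the span of the pivots, a vector $G_tw$ is equivalent to minus the trailing part of $X_tw$. Its $A_t$-form is therefore at most $\tau\|w\|^2$. Hence, when $G_t$ has full column rank,

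$$\operatorname{tr}(A_tE_t)\le\tau(1+F_t^\circ),\qquad\operatorname{rank}(I-E_t)=k-t.\tag{23}$$

We prove by induction that $F_t^\circ\le2\Theta_0k/(k-t+1)$ for $t\le k$. The case $t=0$ is trivial. For the step to $t$, take

$$h=k+\Lambda,\qquad\lambda=\frac{4\Theta_0k\tau}{k-t+1}.$$

For $s<t$, (23) and the induction hypothesis give $d_s\le k-s+1\le\ell_s$.

It remains to check the trace condition in (11). The pivot $p=p_{s+1}$ maximises the $A_s$-form over an orthogonal basis, so $p^TA_sp\ge\operatorname{tr}A_s$. By (9), $p^TD_s^\lambda p\le(1+1/L)\ell_s$. The Cauchy–Schwarz inequality gives

$$\operatorname{tr}A_s-\operatorname{tr}A_{s+1}=\frac{\|A_sp\|^2}{p^TA_sp}\ge\frac{p^TA_sp}{p^TD_s^\lambda p}-\lambda\ge\Big(1-\frac2L\Big)\frac{\operatorname{tr}A_s}{\ell_s},$$

provided that $\operatorname{tr}A_s\ge L\lambda\ell_s$. By (22), $\operatorname{tr}A_t\ge\Lambda^3\lambda\ell_t/4$. Working backwards from $t$, the proviso holds at each step, and

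$$\operatorname{tr}A_s\ge c\,(\ell_s/\ell_t)\operatorname{tr}A_t\ge\Lambda\lambda\ell_s.$$

Proposition 9 now gives $F_t\le\lambda/(4\tau)$. The last $n-k$ rows of $Y_t$ have squared norm at most $\tau/\lambda\le\sigma_{\min}(Y_t)^2/4$. Hence $G_t^TG_t\succeq\frac34Y_t^TY_t$ and $F_t^\circ\le2F_t$, which completes the induction.

At $t=k$, (23) gives $\operatorname{tr}A_k\le\tau(1+2\Theta_0k)$, contrary to (22). Therefore

$$\|R_{22}\|_F^2<\Lambda^4\Theta_0\,kn\,\sigma_{k+1}^2.\qquad∎$$

## 10 Unification

Because the singular values are prescribed, we may replace them by their reciprocals, or by zeros and ones. Theorem 1 therefore covers three more of the greedy algorithms in [1]. Write $L(\kappa)$ and $\Theta(\kappa)$ for the quantities in the theorem, and let $V=(V_1\ V_2)$, where $V_1$ has $k$ columns.

**Corollary 10.** *Let $n\ge n_0$ and let $V$ be Haar distributed. For each algorithm in the table, suppose that $\kappa$ is finite and $1\le j\le n/L(\kappa)^\beta$. Then, with probability at least $1-n^{-10}$,*

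$$\sigma_{\min}(R_{11})\ge\frac{\sigma_k}{\Theta(\kappa)\sqrt{jn}},\qquad\|R_{22}\|\le\Theta(\kappa)\sqrt{jn}\;\sigma_{k+1}.$$

| Algorithm | Golub-I is applied to | $j$ | $\kappa$ |
|---|---|---|---|
| Golub-I | $M$ | $k$ | $\sigma_1/\sigma_k$ |
| Stewart-II | $R^{-T}$ | $n-k$ | $\sigma_{k+1}/\sigma_n$ |
| GKS-I | $V_1^T$ | $k$ | $1$ |
| GKS-II | $V_2^T$ | $n-k$ | $1$ |

*Proof.* Let $R$ be the triangular factor of $M$ without pivoting. Then $R^{-T}$ has right singular vectors $V$ and singular values $1/\sigma_i$. By [1, Sections 8 and 9], Stewart-II amounts to $n-k$ steps of Golub-I on this matrix. The two resulting diagonal blocks have the singular values of $R_{22}^{-1}$ and $R_{11}^{-1}$, respectively. Apply Theorem 1.

For GKS-I, apply Theorem 1 with $\Sigma=\mathrm{diag}(I_k,0)$. The selected $k\times k$ block $V_{11}$ of $V_1$ satisfies

$$\|V_{11}^{-1}\|\le\Theta(1)\sqrt{kn}.\tag{24}$$

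By [1, Section 9], $\sigma_{\min}(R_{11})\ge\sigma_k/\|V_{11}^{-1}\|$ and $\|R_{22}\|\le\sigma_{k+1}\|V_{22}^{-1}\|$, where $\|V_{11}^{-1}\|=\|V_{22}^{-1}\|$. For GKS-II, exchange the roles of $V_1$ and $V_2$. ∎

Inequality (24) also bounds the Q-DEIM constant of a random subspace of dimension $k\le n/\log^{2\beta}n$. The worst-case estimate in [4] is of order $\sqrt n\,2^k$.

## 11 Conclusion

For prescribed singular values, random right singular vectors and $k\le n/\mathrm{polylog}(n\kappa)$, column pivoting solves Problem-I and Problem-II simultaneously with high probability. Its bounds agree with those of Hybrid-III in [1] up to a factor $\exp(O((\log\log n\kappa)^2))$.

This also bounds the matrix $W=\mathrm{diag}(R_{11})^{-1}R_{11}$, on which the informal argument in [1, Section 7] rests. Apply Theorem 1 at all ranks up to $k$. The $t$th diagonal element of $R_{11}$ is at most $\Theta\sqrt{kn}\,\sigma_t$, so each column of $W^{-1}$ has norm at most $\Theta^2kn$. Under the hypotheses of the theorem, therefore, $\|W^{-1}\|\le\Theta^2k^{3/2}n$ with probability at least $1-n^{-9}$.

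The result has three limitations. The constants are very large, so it is an asymptotic statement. Lemma 5 does not reach ranks proportional to $n$. Finally, the bound for Golub-I depends on $\kappa$, so it excludes the limit of infinitely separated singular values, in which column pivoting becomes partial pivoting on $V$.

## References

1. S. Chandrasekaran and I. C. F. Ipsen, *On rank-revealing QR factorisations*; journal version, SIAM J. Matrix Anal. Appl. 15 (1994).
2. P. Businger and G. H. Golub, *Linear least squares solutions by Householder transformations*, Numer. Math. 7 (1965).
3. G. H. Golub, V. Klema and G. W. Stewart, *Rank degeneracy and least squares problems*, technical report, 1976.
4. Z. Drmač and S. Gugercin, *A new selection operator for the discrete empirical interpolation method*, SIAM J. Sci. Comput. 38 (2016).
5. W. Kahan, *Numerical linear algebra*, Canad. Math. Bull. 9 (1966).
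6. Y. P. Hong and C.-T. Pan, *Rank-revealing QR factorizations and the singular value decomposition*, Math. Comp. 58 (1992).
7. M. Gu and S. C. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM J. Sci. Comput. 17 (1996).
8. A. Sankar, *Smoothed analysis of Gaussian elimination*, PhD thesis, MIT, 2004.
9. H. Huang and K. Tikhomirov, *Average-case analysis of the Gaussian elimination with partial pivoting*, Probab. Theory Related Fields 189 (2024).
10. J. Urschel, *On the growth factor of random matrices*, arXiv:2610.06785.
11. D. A. Spielman and X. Yu, *Large growth happens: Gaussian elimination with partial pivoting on random matrices*, arXiv:2610.08701.
12. L. V. Foster, *The probability of large diagonal elements in the QR factorization*, SIAM J. Sci. Statist. Comput. 11 (1990).
13. J. Demmel, I. Dumitriu and O. Holtz, *Fast linear algebra is stable*, Numer. Math. 108 (2007).
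14. M. A. Gilles, *Convergence rates for pivoted QR and LU*, arXiv:2607.26863.
15. A. Damle, *Computing strong rank-revealing factorizations for matrices with orthonormal rows*, arXiv:2607.13532.
16. P.-G. Martinsson, G. Quintana-Ortí, N. Heavner and R. van de Geijn, *Householder QR factorization with randomization for column pivoting*, arXiv:1512.02671.
17. F. Nazarov, *On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure*, Lecture Notes in Math. 1807 (2003).
18. B. Klartag and O. Regev, *Quantum one-way communication can be exponentially stronger than classical communication*, Proc. STOC 2011.
19. F. Barthe, D. Cordero-Erausquin, M. Ledoux and B. Maurey, *Correlation and Brascamp–Lieb inequalities for Markov semigroups*, Int. Math. Res. Not. (2011).
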